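# Extended Dissipativity Control of Linear Plants: Takagi–Sugeno Fuzzy State Feedback Can Outperform LMI Design by a Factor of Order n/ε, Sharp up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extended dissipativity bounds a weighted square of the output, at every instant, by the supply received so far. Controllers for this index are usually designed with a quadratic storage function and linear matrix inequalities (LMIs). We determine how much peak weight this design can lose for a known, stabilizable, continuous-time linear plant with $n$ states. The peak and dissipation terms may be active together. If any control law with finite energy-to-state gain meets the specification, then the centralized LMI is feasible once the dissipation term is relaxed by a fraction $\varepsilon$ and the peak weight is divided by $O(n\log(2n)/\varepsilon)$. For fixed $\varepsilon$, the logarithm can be removed. Conversely, for all $n\ge2$ and $0<\varepsilon<1$, there is a plant on which a static Takagi–Sugeno controller meets the specification, while every linear time-invariant controller loses a factor of order at least $n/\varepsilon$. Without relaxation, the loss is therefore unbounded already for two states. For the $L_2$–$L_\infty$ index, the worst ratio of gains has exact order $\sqrt n$, and a decentralized two-rule controller attains this order on a chain. Our fuzzy feedback laws are Lipschitz, but their membership functions are discontinuous where the premise variables vanish.

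**Keywords:** extended dissipativity, conservatism, Takagi–Sugeno controller, large-scale system, state feedback.

## I. Introduction

Fuzzy control of large-scale systems commonly follows one scheme. A quadratic storage function is chosen, the controller blends several linear gains, and the gains are computed from LMIs. Much effort goes into making these LMIs less conservative. To judge that effort, one needs to know how far the scheme is from the best possible controller, and how much the fuzzy rules can gain over linear feedback.

The extended dissipativity index of [2] contains the $H_\infty$, passivity, dissipativity and $L_2$–$L_\infty$ indexes. In [1], it is applied to interval type-2 Takagi–Sugeno (T–S) large-scale systems, with the membership-function-dependent technique of [3]. These conditions are only sufficient. For linear plants, nonlinear control does not improve the optimal $H_\infty$ performance [4]. The $L_2$–$L_\infty$ problem is solved in [5] within the class of linear controllers. Nonlinear control can be strictly better for the peak-to-peak gain [6], for stabilization under time-varying uncertainty [7], and under decentralized information [8]. A recent separation for a discrete-time quadratic cost appears in [9]. To our knowledge, the literature gives neither a separation nor a bound on the loss for the peak term of extended dissipativity.

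We study plants with one rule, so that no loss can be blamed on modeling uncertainty. The controller may have more rules than the plant, as in [1]. The contributions are as follows.

1. We bound the loss of the LMI design against all control laws with finite energy-to-state gain, even those that know the future disturbance.
2. We construct T–S controllers that match this bound up to a logarithm, jointly in the state dimension and the relaxation.
3. We show that the $\sqrt n$ advantage occurs within the decentralized architecture of [1], with two rules and with small type-2 uncertainty.

Section II states the problem. Section III contains the upper and lower bounds. Section IV gives the decentralized example, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L_q$ norm. Also $\mathrm{He}(A)=A+A^T$. The letters $K$ and $c$ denote positive absolute constants, which may change between occurrences. A subscript on $K$ shows its only dependence.

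Stacking one-rule subsystems and their interconnections gives a linear plant with state $x\in\mathbf R^n$, control $u$, disturbance $d$ and output $z=Cx+Du$. Extended dissipativity, with zero initial state and zero offset, requires

$$z(t)^T\phi z(t)\le\int_0^t\left(z^T\psi_1z+2z^T\psi_2d+d^T\psi_3d\right)ds ,$$

where $\phi\succeq0$, $\psi_1\preceq0$ and $\psi_3\succ0$. In [1] and [2], $\phi\ne0$ is allowed only if $\psi_1=0$ and $\psi_2=0$. We do not impose this restriction. Put

$$w=\psi_3^{1/2}d+\psi_3^{-1/2}\psi_2^Tz,\qquad z_1=(\psi_2\psi_3^{-1}\psi_2^T-\psi_1)^{1/2}z,\qquad z_2=\phi^{1/2}z .$$

The supply rate becomes $|w|^2-|z_1|^2$. Eliminating $d$ gives

$$\dot x=Ax+Bu+Ew,\qquad z_1=C_1x+D_1u,\qquad z_2=C_2x+D_2u. \tag{1}$$

All statements below refer to this normalized plant. For $\gamma>0$ and $0\le\varepsilon<1$, the specification is

$$|z_2(t)|^2\le\gamma^2\int_0^t\left(|w|^2-(1-\varepsilon)|z_1|^2\right)ds\quad\text{for a.e. }t,\qquad x(0)=0,\ w\in L_2. \tag{2}$$

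Thus the peak weight is $\gamma^{-2}\phi$, and $\varepsilon$ relaxes the dissipation term. The case $z_1=0$ is the $L_2$–$L_\infty$ index.

The LMI design seeks $X\succ0$ and $Y$ such that

$$\begin{bmatrix}\mathrm{He}(AX+BY)+EE^T&*\\ C_1X+D_1Y&-(1-\varepsilon)^{-1}I\end{bmatrix}\prec0,\qquad\begin{bmatrix}X&*\\ C_2X+D_2Y&\gamma^2I\end{bmatrix}\succ0 . \tag{3}$$

Then $u=YX^{-1}x$ is stabilizing and satisfies (2), with storage function $x^TX^{-1}x$. We compare three levels, with $\inf\emptyset=\infty$.

- $\gamma_{\rm LMI}(\varepsilon)$ is the infimum of the $\gamma$ for which (3) is feasible.
- $\gamma_{\rm LTI}(\varepsilon)$ is the infimum of the $\gamma$ for which an internally stabilizing, finite-dimensional, linear time-invariant (LTI) controller satisfies (2). It may measure $x$ and $w$. Clearly $\gamma_{\rm LTI}(\varepsilon)\le\gamma_{\rm LMI}(\varepsilon)$.
- $\gamma_*$ is the infimum of the *attainable* levels. A level $\gamma$ is attainable if there is $\kappa<\infty$ such that, for every $w\in L_2$, some locally square-integrable $u$ gives (2) with $\varepsilon=0$ and $\|x\|_\infty\le\kappa\|w\|_2$. Neither linearity nor causality is required.

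A T–S controller has the form

$$u=\sum_jm_j(x)G_jx,\qquad m_j\ge0,\quad\sum_jm_j=1, \tag{4}$$

with finitely many rules. Every Lipschitz feedback $k$ with $k(0)=0$ has this form. Indeed, the bounded matrices $k(x)x^T/|x|^2$ lie in a simplex with vertices $G_j$, and the $m_j$ can be taken as barycentric coordinates.

## III. Main Result

We first bound the loss for every plant, and then show that the bound is nearly attained.

**Theorem 1.** Let $(A,B)$ be stabilizable and $0<\varepsilon<1$. Then

$$\gamma_{\rm LMI}(\varepsilon)^2\le\min\left\{\frac{Kn\log(2n)}{\varepsilon},\ K_\varepsilon n\right\}\gamma_*^2 . \tag{5}$$

Moreover, $\gamma_{\rm LMI}(\varepsilon)\le\gamma_{\rm LTI}(0)$.

**Proof.** Let $\gamma_0$ be attainable. Let $\Lambda$ be either factor in (5), or let $\Lambda=1$ if an LTI controller attains $\gamma_0$. Suppose that (3) is infeasible for some $\gamma$ with $\gamma^2>\Lambda\gamma_0^2$.

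*Step 1: infeasibility gives a reduced system.* Regard $X,Y$ as the first block column of a matrix $\mathcal X\succ0$ acting on $(x,u)$. By a Schur complement, no such $\mathcal X$ satisfies both the first LMI in (3) and $[C_2\ D_2]\mathcal X[C_2\ D_2]^T\prec\gamma^2I$. Separation of convex sets gives

$$\mathcal P=\begin{bmatrix}P&P_{12}\\ *&P_{22}\end{bmatrix}\succeq0,\qquad W\succeq0,$$

not both zero, such that

$$2x^TP(Ax+Bu)+2x^TP_{12}z_1+z_2^TWz_2\ge0\quad\text{for all }(x,u),$$

$$\operatorname{tr}(E^TPE)-(1-\varepsilon)^{-1}\operatorname{tr}P_{22}\ge\gamma^2\operatorname{tr}W. \tag{6}$$

If $P=0$, then (6) forces $\mathcal P=0$ and $W=0$. So $P=RR^T$, where $R\neq 0$ has full column rank. Since $\mathcal P\succeq0$, we can write $P_{12}=-RS_1$ with $P_{22}\succeq S_1^TS_1$. Put $S_0=R^TE$ and $\eta=R^Tx$.

Apply Lemma 1 to $\eta$, $\zeta=W^{1/2}z_2$ and $\ell=R^T(Ax+Bu)-S_1z_1$. It gives $\ell=F\eta+G\zeta$ with $F+F^T\succeq GG^T$. Choose $L=[G\ G']$ with $LL^T=F+F^T$, and put $U=[W^{1/2}\ 0]$. Every trajectory of (1) then satisfies

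$$\dot\eta=F\eta+S_0w+S_1z_1+LU^Tz_2,\qquad F+F^T=LL^T. \tag{7}$$

By (6),

$$|S_0|^2-(1-\varepsilon)^{-1}|S_1|^2\ge\gamma^2|U|^2 . \tag{8}$$

With $\theta=\varepsilon/4$, we shall prove that attainability implies

$$|S_0|^2-(1-3\theta)^{-1}|S_1|^2\le\Lambda\gamma_0^2|U|^2 . \tag{9}$$

*Step 2: test signals and imaginary modes.* Put $M=F^T$. For a real vector $p$, define

$$p(t)=e^{-Mt}p,\qquad g_0=S_0^Tp(t),\qquad g_1=S_1^Tp(t),\qquad f=UL^Tp(t).$$

Equation (7) gives

$$\tfrac{d}{dt}\left(p(t)^T\eta\right)=g_0^Tw+g_1^Tz_1+f^Tz_2 . \tag{10}$$

For each $w$, use the control supplied by attainability, and put $\sigma(t)=\int_0^t(|w|^2-|z_1|^2)ds$. Then $|z_2|^2\le\gamma_0^2\sigma$. In particular, $\|z_1\|_2\le\|w\|_2$ and $\|z_2\|_\infty\le\gamma_0\|w\|_2$.

If $Fq=i\omega q$, then $L^Tq=0$ and $F^Tq=-Fq$. Hence (7) splits orthogonally into two systems of the same form. In the first, $F$ is skew-symmetric and $L=0$. In the second, $-F$ is Hurwitz. Both $|S_0|^2$ and $|S_1|^2$ split additively.

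For the first system, take $w=g_0$ on $[0,T]$ and zero afterwards. By (10) and the state bound,

$$\|g_0\|_{L_2[0,T]}\le\|g_1\|_{L_2[0,T]}+\kappa\|R\||p|.$$

Take the $\ell_2$ norm over an orthonormal basis of vectors $p$, divide by $\sqrt T$, and let $T\to\infty$. This gives $|S_0|\le|S_1|$.

It therefore suffices to prove (9) for the second system, whose dimension we call $\nu\le n$. There $p(t)$ decays exponentially and $\eta$ is bounded, so

$$\int_0^\infty\left(g_0^Tw+g_1^Tz_1+f^Tz_2\right)dt=0 . \tag{11}$$

*Step 3: the factor $Kn\log(2n)/\varepsilon$.* Let $\varrho=(t+t_0)^\beta$ with $t_0>0$ and $0<\beta\le1$, and take $w=-\varrho g_0$. By (11) and Young's inequality,

$$2\int\varrho|g_0|^2\le\int\left(\varrho|g_1|^2+\frac{|z_1|^2}{\varrho}+\gamma_0^2\frac{\varrho^2}{\varrho'}|f|^2+\frac{\varrho'}{\varrho^2}\sigma\right).$$

Integration by parts gives $\int\varrho'\varrho^{-2}\sigma=\int(\varrho|g_0|^2-|z_1|^2/\varrho)$. Substituting this and letting $t_0\to0$, we obtain

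$$\int t^\beta\left(|g_0|^2-|g_1|^2\right)\le\frac{\gamma_0^2}{\beta}\int t^{1+\beta}|f|^2\le\gamma_0^2|U|^2\,\frac{1+\beta}{\beta}\int t^\beta|p(t)|^2 .$$

The last step uses $|L^Tp(t)|^2=-\frac d{dt}|p(t)|^2$.

Take $\beta$ and $\Psi$ from Lemma 3, and sum over the columns $p$ of $\Psi L$. The result is

$$(1-\theta)|S_0|^2-(1+\theta)|S_1|^2\le4\gamma_0^2|U|^2\nu/\beta .$$

Since $1/\beta\le K\log(2\nu)/\theta$, inequality (9) follows.

*Step 4: the factors $K_\varepsilon n$ and $1$.* Taking $w=-g_0$ in (11) gives

$$\|g_0\|_2\le\|g_1\|_2+\gamma_0\|f\|_1 .$$

Hence $\|g_0\|_2^2\le(1+\theta)\|g_1\|_2^2+(1+\theta^{-1})\gamma_0^2\|f\|_1^2$. Take $\Psi_\tau$ from Lemma 4, sum over the columns $p$ of $\Psi_\tau L$, and integrate against $d\tau/\tau$. Since $\int_0^\infty e^{-Mt}LL^Te^{-M^Tt}dt=I$, we obtain

$$(1-\theta)|S_0|^2\le(1+\theta)^2|S_1|^2+K_\theta\nu\gamma_0^2|U|^2 .$$

This gives (9) with $\Lambda=K_\varepsilon n$. For an LTI controller, Lemma 2 gives (9) with $\Lambda=1$.

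*Step 5: contradiction.* Inequalities (8) and (9) force $U=0$ and $S_1=0$. Then $R^T(A+BG_0)=FR^T$ for every gain $G_0$. All eigenvalues of $F$ have nonnegative real part, so $A+BG_0$ is never Hurwitz. This contradicts stabilizability. ∎

**Remark 1.** The constants in (5) do not depend on the numbers of inputs and outputs or on the time scales of the plant. The last assertion of Theorem 1 shows that, up to an arbitrarily small relaxation, the LMI is exact among LTI controllers. The loss in (5) is thus the cost of using such a controller.

**Remark 2.** Let $D_1=D_2=0$, as in [1]. Suppose that, under some fuzzy feedback, $V=x^TX^{-1}x$ satisfies $\dot V<|w|^2-(1-\varepsilon)|z_1|^2$ and $|z_2|^2<\gamma^2V$ for $x\ne0$. Where $B^TX^{-1}x=0$, the first inequality does not involve $u$. Finsler's lemma then gives a solution of (3) with $Y=-\mu B^T$ and $\mu$ large. For these plants, membership-function information cannot reduce the loss while the storage function stays quadratic.

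**Theorem 2.** There is an absolute constant $\bar\gamma$ with the following property. For all $n\ge2$ and $0<\varepsilon<1$, there is a stabilizable plant (1), with $n$ states and scalar $z_2$, such that:

1. a globally Lipschitz T–S state feedback is globally exponentially stabilizing and attains the level $\bar\gamma$ without relaxation;
2. $\gamma_{\rm LTI}(\varepsilon)^2\ge cn/\varepsilon$.

The proof first obtains the factor $1/\varepsilon$ with two states. It then places many copies of this plant on different carrier frequencies, with one shared peak-limited actuator. We use conjugate Lyapunov functions, as in [10], and the fourth-moment property of sparse frequency sets [11].

**Proof.** *Step 1: two states.* Put $s=1/(8\varepsilon)$ and

$$A_0=\begin{bmatrix}1/18&-1\\1&0\end{bmatrix},\quad b_0=\begin{bmatrix}1/3\\0\end{bmatrix},\quad e_0=s\sqrt{\tfrac{1+\varepsilon}2}\begin{bmatrix}1\\1\end{bmatrix},\quad d_0=s\sqrt{\tfrac{1-\varepsilon}2}\begin{bmatrix}1\\-1\end{bmatrix}.$$

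Then $-A_0$ is Hurwitz and $A_0+A_0^T=b_0b_0^T$. The matrix $Q_0=e_0e_0^T-d_0d_0^T$ satisfies

$$p^TQ_0p=2s^2p_1p_2+s|p|^2/8 .$$

In polar coordinates $(\rho,\alpha)$, let $h(p)=\rho^2g(\alpha)$ with $g=1+\frac1{16}\sin4\alpha$. In the polar frame, the Hessian of $h$ has diagonal entries $2g\ge15/8$ and $2g+g''\ge9/8$. Its off-diagonal entry is $g'$, and $|g'|\le1/4$. So $h$ is strongly convex. On both coordinate axes,

$$\nabla h^TA_0^Tp=-\partial_\alpha h+\tfrac1{18}p_1\partial_1h\le\left(-\tfrac14+\tfrac19\right)|p|^2<-\tfrac18|p|^2\qquad(p\ne0).$$

By compactness of the unit circle, there is an absolute constant $\Gamma>0$ such that

$$\nabla h^TA_0^Tp+|p|^2/8<\Gamma|p_1p_2|\qquad\text{for all }p\ne0 .$$

Let $H_0=s^2p_2^2+sh$. The derivative of $s^2p_2^2$ along $A_0^Tp$ is $-2s^2p_1p_2$, which cancels the large term of $Q_0$. Also $\sqrt{H_0}\ge s|p_2|$. Hence

$$\nabla H_0^TA_0^Tp+p^TQ_0p<3\Gamma|b_0^Tp|\sqrt{H_0}\qquad(p\ne0). \tag{12}$$

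*Step 2: a shared actuator.* Let $N=1$ if $n<4$, and $N=2\lfloor n/4\rfloor$ otherwise. Then $n/4\le N\le n/2$. We construct $2N$ states. Any remaining states are taken stable and decoupled.

With $\Omega,b$ from Lemma 5 and a large parameter $\lambda$, the plant is

$$\dot x=Ax+Ew+B_1u_1+B_2u_2,\qquad z_1=u_1,\quad z_2=u_2,$$

$$A=I_N\otimes A_0+\lambda\Omega^T\otimes I_2,\qquad E=I_N\otimes e_0,\qquad B_1=I_N\otimes d_0,\qquad B_2=b\otimes b_0 .$$

Write $\langle\cdot\rangle$ for the mean over $t\in[0,2\pi]$. Put

$$Q=EE^T-B_1B_1^T,\quad O_t=e^{\Omega t}\otimes I_2,\quad\Pi_t=(b^T\otimes I_2)O_t,\quad\bar H(p)=\langle H_0(\Pi_tp)\rangle .$$

Lemma 5 gives $\langle\Pi_t^T\Pi_t\rangle=I$ and $\langle\Pi_t^TQ_0\Pi_t\rangle=Q$. Thus $\bar H$ is $C^1$, strongly convex, homogeneous of degree two, and invariant under $O_t$. Also $\Pi_t(I\otimes A_0^T)=A_0^T\Pi_t$.

The signal $y=b_0^T\Pi_tp=B_2^TO_tp$ has the form in Lemma 5, so $\langle y^2\rangle^{1/2}\le\sqrt3\langle|y|\rangle$. Evaluate (12) at $\Pi_tp$, average, and use Cauchy–Schwarz. For some $\delta>0$ independent of $\lambda$, this gives

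$$\nabla\bar H^TA^Tp+p^TQp\le\langle\ell_0(O_tp)\rangle-4\delta|p|^2,\qquad\ell_0(p)=3\sqrt3\,\Gamma|B_2^Tp|\sqrt{\bar H(p)} .$$

Choose $\ell$ positively homogeneous of degree two and smooth off the origin, with $|\ell-\ell_0|\le\delta|p|^2$. Set

$$H(p)=\bar H(p)+\lambda^{-1}\langle t\,\ell(O_tp)\rangle .$$

By integration by parts, the derivative of $\langle t\,\ell(O_tp)\rangle$ along $(\Omega\otimes I_2)p$ is $\ell(p)-\langle\ell(O_tp)\rangle$. The Hessian of this correction is bounded. For large $\lambda$, the function $H$ is therefore strongly convex, and with $\bar\gamma=3\Gamma$,

$$\nabla H^TA^Tp+p^TQp\le\ell_0(p)-\delta|p|^2\le2\bar\gamma|B_2^Tp|\sqrt H-\delta|p|^2 . \tag{13}$$

*Step 3: the controller.* Let $V(x)=\max_p\{2p^Tx-H(p)\}$. By strong convexity, the maximizer $p=p(x)$ is Lipschitz. It satisfies $2x=\nabla H(p)$, $\nabla V=2p$ and $V(x)=H(p)$.

Take $u_1=-B_1^Tp$, and let $u_2$ be $-\mu B_2^Tp$ clipped to $[-\bar\gamma\sqrt V,\bar\gamma\sqrt V]$. This feedback is Lipschitz, so it has the form (4). It satisfies

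$$2p^TB_2u_2\le-2\bar\gamma|B_2^Tp|\sqrt V+\bar\gamma^2V/(2\mu).$$

Also $2p^TEw\le|E^Tp|^2+|w|^2$ and $2p^TB_1u_1=-|B_1^Tp|^2-|z_1|^2$. For large $\mu$, (13) gives

$$\dot V\le|w|^2-|z_1|^2-\tfrac\delta2|p|^2,\qquad|z_2|^2\le\bar\gamma^2V .$$

Since $V$ is comparable to both $|x|^2$ and $|p|^2$, assertion 1 follows.

*Step 4: linear controllers.* By the Riemann–Lebesgue lemma and Lemma 5,

$$Z=\int_0^\infty e^{-At}B_2B_2^Te^{-A^Tt}dt\longrightarrow I\qquad(\lambda\to\infty).$$

So the $2N$-state plant is controllable for large $\lambda$. The variable $\eta=Z^{-1/2}x$ satisfies (7) with $U=1$, $L=Z^{-1/2}B_2$, $S_0=Z^{-1/2}E$ and $S_1=Z^{-1/2}B_1$. Lemma 2 gives

$$\gamma_{\rm LTI}(\varepsilon)^2\ge|S_0|^2-\frac{|S_1|^2}{1-\varepsilon}\longrightarrow N\left(|e_0|^2-\frac{|d_0|^2}{1-\varepsilon}\right)=\frac N{64\varepsilon}.$$

A sufficiently large $\lambda$ gives assertion 2. ∎

**Corollary.** Let $\mathcal K(n,\varepsilon)$ be the supremum of $\gamma_{\rm LMI}(\varepsilon)^2/\gamma_*^2$ over stabilizable $n$-state plants with $0<\gamma_*<\infty$. For $n\ge2$ and $0<\varepsilon<1$,

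$$\frac{cn}{\varepsilon}\le\mathcal K(n,\varepsilon)\le\min\left\{\frac{Kn\log(2n)}\varepsilon,\ K_\varepsilon n\right\},\qquad\mathcal K(n,0)=\infty .$$

The same holds with $\gamma_{\rm LTI}$ in place of $\gamma_{\rm LMI}$.

**Proof.** Combine the two theorems, noting that Theorem 1 gives $\gamma_*>0$ for the plants of Theorem 2. For $\varepsilon=0$, use $\gamma_{\rm LTI}(0)\ge\gamma_{\rm LTI}(\varepsilon')$ on those plants and let $\varepsilon'\to0$. ∎

## IV. Example

The controller of Theorem 2 is centralized, and its outputs contain the control. We now obtain the $\sqrt n$ advantage in the setting of [1]: local state feedback, no feedthrough, and the $L_2$–$L_\infty$ index.

Let $N$ be even, take $\Omega,b$ from Lemma 5, and let $a>0$. Consider

$$\dot\xi=(aI+\Omega)\xi+b(v+w),\qquad\dot v=u_1,\qquad\dot r=u_2,\qquad z_1=0,\quad z_2=v . \tag{14}$$

A Householder reduction makes $b$ a multiple of the first basis vector and $\Omega$ tridiagonal. So (14) is a chain with nearest-neighbour interconnections. Its first subsystem has state $(y,v,r)$, where $y=b^T\xi$. The other subsystems are scalar and unactuated. The first subsystem uses two rules:

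**IF** $y$ is positive **THEN** $u_1=-v/a-7.5r$ and $u_2=\mu a(y-r)$.

**IF** $y$ is negative **THEN** $u_1=-v/a+7.5r$ and $u_2=\mu a(-y-r)$.

The membership grades are $(1\pm\varsigma)/2$, where $\varsigma=y/(|y|+|r|/4)$, with $\varsigma=0$ at $y=r=0$. Both $r\varsigma$ and $y\varsigma$ are globally Lipschitz. The state $r$ tracks the mean amplitude of $y$, and $v$ acts as a relay with that amplitude.

**Theorem 3.** For each even $N$, there is $\mu$ such that the following holds for all sufficiently small $a$. The two-rule controller is globally exponentially stabilizing, and its $L_2$–$L_\infty$ gain is at most $4\sqrt{2a}$. This remains true if an uncertain term $\Delta(t)x$, with $\Delta$ measurable and $\|\Delta(t)\|\le a^2$, is added to the equation of $x=(\xi,v,r)$. Every stabilizing LTI controller for (14), even a centralized one, has gain at least $\sqrt{2aN}$.

**Proof.** The pair $(\Omega,b)$ is controllable by Lemma 5. Normalize $\xi$ as in Step 4 of Theorem 2. This gives (7) with $S_0=L$, $S_1=0$ and $U=1$. By Lemma 2, every stabilizing LTI controller has $\gamma^2\ge|L|^2=2\operatorname{tr}F=2aN$. This is the familiar bound by the sum of the unstable poles; compare [12].

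*The averaged system.* Put $\rho=|\xi|$. Evaluate $y$ and $\varsigma$ along $e^{\Omega t}\xi$ with $r$ fixed, and define

$$m=\langle y\varsigma\rangle,\qquad\mathcal F(\xi,r)=\left(\xi-7.5\langle e^{-\Omega t}b\,r\varsigma\rangle,\ \mu(m-r)\right).$$

Lemma 5 gives $\langle|y|^3\rangle\le\sqrt3\rho^3$. For $\rho>0$, Cauchy–Schwarz gives

$$\rho\ge m\ge\frac{\rho^4}{\langle y^2(|y|+|r|/4)\rangle}\ge\frac{4\rho^2}{7\rho+|r|}.$$

The first component of $\mathcal F$ is $O(\rho)$. Along $\mathcal F$ we have $\dot\rho=\rho-7.5rm/\rho$, which extends continuously by zero at $\rho=0$. Consider the positive definite function

$$V=\max\{\rho,\ 1.01\rho-0.02r,\ r/1.01\}.$$

On the compact set $V=1$, there are three cases.

- If the first entry is maximal, then $r\ge\rho/2$, so $\dot\rho\le-\rho$.
- If the second is maximal, then $r\le\rho/2$, so $m>r$.
- If the third is maximal, then $r>\rho\ge m$.

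Fix $\mu$ so large that every maximal entry has derivative at most $-1$ on this set. By continuity, compactness and homogeneity, for all small $h>0$,

$$V\big((\xi,r)+h\mathcal F(\xi,r)\big)\le(1-0.99h)V(\xi,r). \tag{15}$$

*One period.* Put $h=2\pi a$, $\tilde\xi=e^{-\Omega t}\xi$, $\tilde v=v/a$ and $\mathcal V=\max\{V,|\tilde v|/1000\}$. Let $\mathcal V_j$ be the value at $t=2\pi j$, and let $q_j$ be the $L_2$ norm of $w$ on the following period. The constants in $O(\cdot)$ depend only on $N$ and $\mu$. Up to terms of norm at most $a^2|x|$,

$$\dot{\tilde\xi}=a\tilde\xi+e^{-\Omega t}b(a\tilde v+w),\qquad\dot r=\mu a(y\varsigma-r),\qquad a\dot{\tilde v}=-\tilde v-7.5r\varsigma .$$

In particular,

$$|\tilde v(t)|\le e^{-t/a}|\tilde v(0)|+\sup_{[0,t]}\left(7.5|r|+a^2|x|\right). \tag{16}$$

For small $a$, all three variables are therefore $O(\mathcal V_0+q_0)$ on $[0,2\pi]$. On this interval, $\tilde\xi$ changes by $O(a\mathcal V_0+q_0)$ and $r$ by $O(a\mathcal V_0+aq_0)$. Integration by parts in the third equation gives

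$$\int_0^{2\pi}e^{-\Omega t}b\,(\tilde v+7.5r\varsigma)\,dt=O(a\mathcal V_0+aq_0).$$

By the Lipschitz property of $r\varsigma$ and $y\varsigma$,

$$(\xi,r)(2\pi)=(\xi,r)(0)+h\mathcal F(\xi(0),r(0))+\Big(\int_0^{2\pi}e^{-\Omega t}bw\,dt,\ 0\Big)+O(a^2\mathcal V_0+aq_0).$$

The integral has norm at most $\sqrt{2\pi}\,q_0$, by Lemma 5. The function $V$ is $1.01$-Lipschitz in $\xi$, and $|r|\le50V$. So (15) and (16), applied on each period, give for small $a$

$$\mathcal V_{j+1}\le(1-0.98h)\mathcal V_j+1.02\sqrt{2\pi}\,q_j .$$

This proves exponential stability.

From zero initial state, Cauchy–Schwarz gives $\mathcal V_j\le1.04\|w\|_2/\sqrt{2a}$. We have $r\le1.01V$, and $r\ge-O(a)\|x\|_\infty$ because $y\varsigma\ge0$. Including the change of $r$ within a period, we get $\|r\|_\infty\le1.06\|w\|_2/\sqrt{2a}$. Finally, (16) gives $\|v\|_\infty\le4\sqrt{2a}\,\|w\|_2$ for small $a$. ∎

Here $n=N+2$, and the ratio of gains is at least $\sqrt N/4$. When $z_1=0$, the relaxation plays no role, so Theorem 1 with $\varepsilon=1/2$ bounds the ratio by $K\sqrt n$. The worst-case order for the $L_2$–$L_\infty$ index is thus exactly $\sqrt n$.

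## V. Conclusion

For known linear plants, the LMI design for extended dissipativity loses a worst-case factor of order $n/\varepsilon$ in peak weight, up to a logarithm. The order is exact in $n$ for fixed $\varepsilon$, and exact in $\varepsilon$ for fixed $n\ge2$. Static T–S controllers realize the lower bound, with storage functions that are not quadratic. We do not know whether the logarithm is needed when $n$ and $\varepsilon$ vary together. The upper bound concerns the centralized LMI. It cannot extend to arbitrary uncertain plants, for which even stabilization may require nonlinear feedback [7].

## VI. Appendix

**Lemma 1.** Let $\eta,\ell,\zeta$ be linear maps from a finite-dimensional real space into Euclidean spaces. Suppose that $\eta$ is onto and $2\eta^T\ell+|\zeta|^2\ge0$. Then $\ell=F\eta+G\zeta$ for some $F,G$ with $F+F^T\succeq GG^T$.

**Proof.** If $\eta(e)=0$ and $\zeta(e)=0$, then $e$ lies in the kernel of the nonnegative form. So $\eta(e')^T\ell(e)=0$ for all $e'$, and $\ell(e)=0$.

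Let $\Pi$ be the orthogonal projector onto $\zeta(\ker\eta)$. Then $(I-\Pi)\zeta=H\eta$ for some $H$ with $\Pi H=0$, and $\eta$ and $\Pi\zeta$ vary independently. Write $\ell=F_0\eta+G_0\zeta$ with $G_0=G_0\Pi$. Minimizing the form over $\Pi\zeta$ gives $F_0+F_0^T+H^TH\succeq G_0G_0^T$.

Take $F=F_0+H^TH$ and $G=G_0-H^T$. Both claims follow from $H^T\zeta=H^TH\eta$ and $G_0H=0$. ∎

In Lemmas 2–4, $F$ is a real $\nu\times\nu$ matrix, $-F$ is Hurwitz, $F+F^T=LL^T$ and $M=F^T$. Consequently,

$$\int_0^\infty e^{-Ft}LL^Te^{-Mt}dt=\int_0^\infty e^{-Mt}LL^Te^{-Ft}dt=I . \tag{17}$$

**Lemma 2.** Suppose that a linear function $\eta$ of the plant state satisfies (7), and that a stabilizing LTI controller satisfies (2). Then $|S_0|^2-|S_1|^2/(1-\varepsilon)\le\gamma^2|U|^2$.

**Proof.** Apply each column of $S_0^Te^{Ft}L$ as the disturbance on $[-T,0]$, and let $T\to\infty$. The closed loop is Hurwitz, so a Sylvester equation gives limiting responses of the form $\eta=\Xi e^{Ft}L$ and $z_i=\Xi_ie^{Ft}L$. By (7) and (17),

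$$\Xi F=F\Xi+S_0S_0^T+S_1\Xi_1+LU^T\Xi_2 .$$

Taking traces gives $|S_0|^2\le|S_1||\Xi_1|+|U||\Xi_2L|$. Summing (2) at $t=0$ over the columns gives $\gamma^{-2}|\Xi_2L|^2+(1-\varepsilon)|\Xi_1|^2\le|S_0|^2$. Cauchy–Schwarz finishes the proof. ∎

Write $\hat h(s)=\int h(t)e^{-st}dt$. We use two published inequalities.

*Pitt's inequality* [13]. For every real $\omega_0$,

$$\int|\omega-\omega_0|^{-1/2}|\hat h(i\omega)|^2d\omega\le K\int|t|^{1/2}|h(t)|^2dt .$$

*The trace-class criterion for Hankel operators* [14, Theorem 6.7.4]. Fix a smooth $\chi\ge0$ supported in $[1/2,2]$, with $\sum_{j\in\mathbf Z}\chi(2^{-j}t)=1$ for $t>0$. Put $h_j=\chi(2^{-j}t)h$. If the operator $\mathcal H_h$ on $L_2(0,\infty)$ with scalar kernel $h(t+s)$ is trace class, then

$$\sum_j2^j\int|\hat h_j(i\omega)|\,d\omega\le K\|\mathcal H_h\|_{\rm tr}.$$

For $\psi$ bounded and analytic in the right half-plane, let $T_\psi h$ be the restriction to $t>0$ of the function with Fourier transform $\psi(-i\omega)\hat h(i\omega)$. This operator is anticausal, and $T_\psi e^{-Ft}=e^{-Ft}\psi(F)$. By (17), the map $q\mapsto g_q=L^Te^{-Ft}q$ is an isometry into $L_2(0,\infty)$. Therefore

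$$q^*\psi(F)q=\frac1{2\pi}\int\psi(-i\omega)|\hat g_q|^2d\omega,\qquad|\psi(F)q|^2\le\frac1{2\pi}\int|\psi(-i\omega)|^2|\hat g_q|^2d\omega . \tag{18}$$

The same statements hold with $M$ in place of $F$.

**Lemma 3.** For $0<\theta\le1/4$, there are a real matrix $\Psi$ and $\beta\in(0,1]$, with $1/\beta\le K\log(2\nu)/\theta$, such that

$$(1-\theta)I\preceq\int_0^\infty t^\beta e^{-Mt}\Psi LL^T\Psi^Te^{-Ft}dt\preceq(1+\theta)I .$$

**Proof.** Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $F$, and put $\varphi(s)=\sum_k(s+\lambda_k)^{-1}$. This function is real on the real axis and has positive real part on the closed right half-plane. For $\operatorname{Re}\zeta>-1/2$, define the analytic family of operators

$$\mathcal U(\zeta)q=t^\zeta L^Te^{-Ft}\varphi(F)^{-\zeta}q\in L_2(0,\infty).$$

Then $\mathcal U(0)$ is an isometry. By (18), $\|\mathcal U(\zeta)\|\le e^{\pi|\operatorname{Im}\zeta|/2}\|\mathcal U(\operatorname{Re}\zeta)\|$.

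*The point $\zeta=1/2$.* Let $\Theta(s)=\prod_k(s-\bar\lambda_k)/(s+\lambda_k)$. Then $\hat g_q/\Theta$ is strictly proper with poles only in the right half-plane. It is therefore the transform of a function $\tilde g$ supported in $t\le0$. On the imaginary axis, $|\Theta|=1$ and $-\Theta'/\Theta=2\operatorname{Re}\varphi$. By Plancherel's theorem and (18),

$$\int t|g_q|^2dt=\int t|\tilde g|^2dt+\frac1{\pi}\int\operatorname{Re}\varphi\,|\hat g_q|^2d\omega\le2\operatorname{Re}\,q^*\varphi(F)q .$$

With $S=\varphi(F)^{1/2}$, this gives $\mathcal U(\frac12)^*\mathcal U(\frac12)\preceq\mathrm{He}(S^{-T}S)$. If $Sq=\mu S^Tq$ with $q\ne0$, then $q^*Sq=\mu\,\overline{q^*Sq}$. By (18), $\operatorname{Re}q^*Sq>0$, so $|\mu|=1$. Taking traces gives $\|\mathcal U(\frac12)\|^2\le2\nu$.

*The point $\zeta=-1/4$.* Here $\mathcal U(-\frac14)q=t^{-1/4}T_{\varphi^{1/4}}g_q$, and

$$|\varphi(i\omega)|^{1/2}\le\sum_k|\omega+\operatorname{Im}\lambda_k|^{-1/2}.$$

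Pair $\mathcal U(-\frac14)q$ with a test function $h$, and apply Pitt's inequality to $t^{-1/4}h$ for each $k$. This gives $\|\mathcal U(-\frac14)\|^2\le K\nu$.

Apply the three-lines theorem to $e^{\zeta^2}\mathcal U(\zeta)$ on the strips $-1/4\le\operatorname{Re}\zeta\le0$ and $0\le\operatorname{Re}\zeta\le1/2$. It gives $\|\mathcal U(\zeta)\|\le K$ on the disc $|\zeta|\le1/(8\log2\nu)$. By the Schwarz lemma, on that disc

$$\|\mathcal U(\zeta)-\mathcal U(0)\|\le K|\zeta|\log(2\nu).$$

Take $\beta=c\theta/\log(2\nu)$ with $c$ small, and $\Psi=\varphi(M)^{-\beta/2}$. The matrix in the statement is $\mathcal U(\beta/2)^*\mathcal U(\beta/2)$, so the claim follows. ∎

The next proof adapts the analytic partitions of unity of Bourgain [15] and the quadratic estimates of McIntosh [16].

**Lemma 4.** For $0<\theta\le1/4$ and any real matrix $U$ of compatible size, there are real matrices $\Psi_\tau$, $\tau>0$, commuting with $M$, such that

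$$(1-\theta)I\preceq\int_0^\infty\Psi_\tau\Psi_\tau^T\frac{d\tau}\tau\preceq(1+\theta)I,\qquad\int_0^\infty\|UL^Te^{-Mt}\Psi_\tau L\|_1^2\,\frac{d\tau}\tau\le K_\theta\nu|U|^2 .$$

**Proof.** If $UL^T=0$, scalar matrices suffice. Otherwise, assume $|U|=1$, and put $k(t)=UL^Te^{-Mt}L$ and $k_j=\chi(2^{-j}t)k$. The matrix $I-L^T(i\omega I+M)^{-1}L$ is unitary, so $|\hat k(i\omega)|\le2$. By convolution, $|\hat k_j(i\omega)|\le K$.

Let $\xi,\zeta$ be independent standard Gaussian vectors, and put $h=\xi^Tk\zeta$. With $e_i$ the standard basis vectors,

$$h(t+s)=\sum_{i=1}^\nu(\xi^TUL^Te^{-Mt}e_i)(e_i^Te^{-Ms}L\zeta).$$

By (17), $\mathbb E\|\mathcal H_h\|_{\rm tr}\le\nu$. For any complex matrix $Z$, comparison of second and fourth moments gives $\mathbb E|\xi^TZ\zeta|\ge c|Z|$. The trace-class criterion therefore shows that

$$v(\omega)=\sum_j2^j|\hat k_j(i\omega)|\qquad\text{satisfies}\qquad\int v\,d\omega\le K\nu .$$

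The function $v$ is even and not identically zero. Define

$$G(s)=\frac1\pi\int\frac{\sqrt{v(\omega)}}{s-i\omega}\,d\omega .$$

Then $G$ is real on the positive axis and has positive real part in the right half-plane. Its boundary values satisfy $\operatorname{Re}G=\sqrt v$ and $\int|G|^2=2\int v$. In particular,

$$|\hat k_j|\le\min\{K,\ 2^{-j}|G|^2\}. \tag{19}$$

Choose $\delta>0$ with $e^{\delta\pi^2/2}=1+\theta$, and put

$$\psi_\tau=(2\delta/\pi)^{1/4}\exp\left(-\delta\log^2(G/\tau)\right),\qquad\Psi_\tau=\psi_\tau(M).$$

Since $|\arg G|\le\pi/2$, Gaussian integration gives

$$\int\psi_\tau^2\,\frac{d\tau}\tau=1,\qquad\int|\psi_\tau|^2\,\frac{d\tau}\tau\le1+\theta .$$

By (18), both $\int|\Psi_\tau q|^2d\tau/\tau$ and $\int|\Psi_\tau^Tq|^2d\tau/\tau$ are at most $(1+\theta)|q|^2$. The first Gaussian integral converges locally uniformly, so $\int\Psi_\tau^2\,d\tau/\tau=I$. For real $q$, it follows that

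$$|q|^2=\int(\Psi_\tau^Tq)^T(\Psi_\tau q)\,\frac{d\tau}\tau .$$

Cauchy–Schwarz now gives $\int|\Psi_\tau^Tq|^2d\tau/\tau\ge|q|^2/(1+\theta)$. This proves the first assertion.

For the second, note that $UL^Te^{-Mt}\Psi_\tau L=\sum_jT_{\psi_\tau}k_j$ in $L_2$. By anticausality, the $j$th term vanishes for $t>2^{j+1}$. Use Cauchy–Schwarz and (19), and split the sum at $2^j=\tau^2$:

$$\|T_{\psi_\tau}k\|_1\le K\sum_j2^{j/2}\|\psi_\tau\hat k_j\|_2\le K\left(\tau\|\psi_\tau\|_2+\tau^{-1}\|\psi_\tau G^2\|_2\right).$$

The $L_2$ norms here are taken on the imaginary axis. Finally, $|\psi_\tau|\le K_\theta\min\{|G/\tau|^2,|G/\tau|^{-2}\}$. Hence, pointwise,

$$\int_0^\infty\left(\tau^2+\tau^{-2}|G|^4\right)|\psi_\tau|^2\,\frac{d\tau}\tau\le K_\theta|G|^2 .$$

Integration in $\omega$ completes the proof. ∎

**Lemma 5.** Let $N=1$ or let $N$ be even. There are a skew-symmetric $N\times N$ matrix $\Omega$ with $e^{2\pi\Omega}=I$ and a vector $b$ such that, for all $\xi\in\mathbf R^N$, the signal $y=b^Te^{\Omega t}\xi$ satisfies

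$$\langle y^2\rangle=|\xi|^2,\qquad\langle y^4\rangle\le3|\xi|^4,\qquad\langle|y|\rangle\ge|\xi|/\sqrt3 .$$

**Proof.** For $N=1$, take $\Omega=0$ and $b=1$. Otherwise, take $b=\sqrt2(1,0,\dots,1,0)^T$ and rotation blocks with frequencies

$$\omega_j=N^3+Nj^2+j,\qquad1\le j\le N/2 .$$

These lie in $(N^3,2N^3]$, so none is a sum of three. If $\omega_i+\omega_j=\omega_k+\omega_l$, reduction modulo $N$ gives $i+j=k+l$. Then $i^2+j^2=k^2+l^2$, and so $\{i,j\}=\{k,l\}$.

Write $y=Y+\bar Y$ with $Y=\sum_jc_je^{i\omega_jt}$. Then $\langle y^2\rangle=2\sum|c_j|^2=|\xi|^2$, and

$$\langle y^4\rangle=6\langle|Y|^4\rangle\le12\Big(\sum|c_j|^2\Big)^2=3|\xi|^4 .$$

Hölder's inequality gives the last assertion. ∎
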